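# A Sharp Threshold for Local Minimizers of the L2 Distance in Gaussian Multiresponse Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lozano, Jiang and Deng proposed a penalized $L_2$ distance for jointly estimating a regression matrix and an inverse covariance matrix, and left its behavior in growing dimension open. We study this criterion, and every density power divergence with a fixed positive exponent, for standard Gaussian predictors and Gaussian errors without outliers. There are $q\to\infty$ responses, $n=e^{\alpha q+o(q)}$ observations, and $s=e^{\beta q+o(q)}$ relevant predictors, each affecting all responses.

We find an explicit threshold curve $\beta_*(\alpha)$. Below it, under mild conditions on signal size, conditioning and the number of irrelevant predictors, some local minimizer has the correct signs and an error polynomially small in $n$. Above it no such local minimizer exists, whatever the penalty levels. In a band just above it, none with the correct signs is even consistent. For the $L_2$ distance with $n\ge 2^{q/2}$, the threshold is about $1.259^q$ observations per relevant predictor, whereas the classical variance formula suggests $1.155^q$. We also identify a phase in which consistent local minimizers with the correct signs exist, but each must nearly interpolate exponentially many observations.

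**Keywords:** L2E, density power divergence, multiresponse regression, inverse covariance, lower bounds, phase transition

## 1. INTRODUCTION

The integrated squared error [14] and its generalization, the density power divergence [2], gain robustness by weighting each observation by a power of its likelihood. Lozano, Jiang and Deng [10] used this principle to learn a sparse multiresponse regression together with the inverse error covariance. Their consistency statement concerns a local minimizer in fixed dimension, and they ask for an extension to growing dimension. We determine how far the dimensions can grow for their penalized $L_2$ criterion.

For a single response the picture is favorable. Lozano and Meinshausen [11] and Loh [9] obtain lasso-type rates for nonconvex robust losses near the true parameter. Mei, Bai and Montanari [12] show that the empirical landscape resembles the population landscape when the sample size exceeds the dimension by a logarithmic factor. For Gaussian predictors, Kac–Rice formulas describe local minima when sample size and dimension are proportional [1, 13]. Montanari and Saeed [13] give sufficient conditions for the landscape of single-response robust regression to become trivial, and conjecture the exact transition. These results do not cover a growing number of responses with estimated covariance.

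With many responses the likelihood weights are very uneven, and their sum is a random energy model [6]. Biroli and Mézard [3] used this observation for kernel density estimators with exponentially many samples, and Zavatone-Veth and Pehlevan [16] used it for kernel regression. We adopt their scaling, and our constant $\alpha_0$ is the corresponding condensation point. Those works study a kernel sum at a given point. Our lower bounds must hold at all local minimizers, which have exponentially many coordinates fitted to the data.

Our contributions, all for the Gaussian model of Section 2, are the following.

- We find the exact exponential threshold for the existence of a local minimizer with the correct signs and a polynomial rate. The lower bound allows data-dependent penalty levels and holds even when the relevant predictors are known.
- We identify a phase in which such minimizers exist only by nearly interpolating part of the sample, and we find the exact exponent of the number of observations involved.
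- We show that the threshold differs from those suggested by the asymptotic variance and by unboundedness of the criterion.

To our knowledge, the threshold and the interpolation phase are new. The construction combines uniform convergence [12], leave-one-out analysis [7] and a primal-dual witness [15]. The main lower bound counts the local minimizers that could avoid interpolation.

## 2. MODEL SETUP

We observe
$$y_i=\bar B'x_i+\varepsilon_i,\qquad x_i\sim\mathcal N(0,I_p),\quad \varepsilon_i\sim\mathcal N(0,\bar\Sigma),\qquad i=1,\dots,n,\tag{1}$$
where $y_i\in\mathbb R^q$ and all $x_i,\varepsilon_i$ are independent. Let $f(y|x)$ be the density of $\mathcal N(B'x,\Omega^{-1})$. For fixed $\gamma>0$, consider
$$L(B,\Omega)=\int f^{1+\gamma}\,dy-\frac{1+\gamma}{\gamma n}\sum_{i=1}^n f(y_i|x_i)^\gamma+\lambda_1\|\Omega\|_1+\lambda_2\|B\|_1.\tag{2}$$
For $\gamma=1$ this is the penalized $L_2$ criterion, equation (4) of [10]. That paper then absorbs the integral into the penalty and takes a logarithm, obtaining the REG-ISE objective. We keep the integral, which makes the unpenalized criterion Fisher consistent.

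Put
$$d_i^2=(y_i-B'x_i)'\Omega(y_i-B'x_i),\qquad w_0=\frac{(1+\gamma)^{q/2}}{n},\qquad w_i=w_0e^{-\gamma d_i^2/2}.$$
Up to a positive constant factor, the loss in (2) equals
$$(\det\Omega)^{\gamma/2}(\kappa-W),\qquad W=\sum_{i=1}^n w_i,\qquad \kappa=\frac{\gamma}{1+\gamma}.\tag{3}$$
A typical $d_i^2$ is close to $q$. We call observation $i$ *interpolated* if $\gamma d_i^2\le 8$.

A *solution* is a local minimizer of (2), for some $\lambda_1,\lambda_2\ge0$, with $\operatorname{sign}B=\operatorname{sign}\bar B$ entrywise. Its *error* is
$$\|(B-\bar B)\bar\Sigma^{-1/2}\|+\|\bar\Sigma^{1/2}\Omega\bar\Sigma^{1/2}-I\|_{\rm op},$$
where $\|\cdot\|$ is the Frobenius norm.

We assume (C1) and (C2) throughout. Only Theorem 1 needs (C3).

**(C1)** $q\to\infty$, $q^{-1}\log n\to\alpha\in[0,\infty)$ and $q^{-1}\log s\to\beta$, with $1\le s\le n$.

**(C2)** $\bar B$ has $s$ rows with no zero entry, and its other rows vanish.

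**(C3)** $\log p\le e^{o(q)}$, the nonzero entries of $\bar B$ are at least $e^{-o(q)}$ in magnitude, and the eigenvalues of $\bar\Sigma$ lie between $e^{-o(q)}$ and $e^{o(q)}$.

We write "whp" for "with probability tending to one".

## 3. THE THRESHOLD FOR LOCAL MINIMIZERS

### 3.1 Derivation of the Threshold

Because the covariance is estimated, a local minimizer can interpolate only a limited number of observations.

**LEMMA 1.** *Let $q$ exceed a constant depending only on $\gamma$. For any data and any $\lambda_1,\lambda_2\ge0$, every local minimizer of (2) satisfies $W\ge\kappa$ and interpolates at most $2e^4/w_0$ observations.*

All proofs are in the Appendix. Define
$$h(u)=\tfrac12(u-1-\log u),\qquad \ell=\tfrac12\log(1+\gamma),\qquad u_0=\frac1{1+\gamma},\qquad \alpha_0=h(u_0)=\ell-\frac\kappa2.$$
Let $\rho:[0,\infty)\to(0,1]$ be the decreasing inverse of $h$, and set
$$r=\frac2\gamma(\ell-\alpha+\beta),\qquad\text{so that}\qquad sw_0=e^{\gamma rq/2+o(q)}.\tag{4}$$

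The following heuristic explains the results. An observation with $d_i^2<rq$ has weight above $1/s$, which is enough to pull an $s$-dimensional fit onto itself. For $0<r<1$, about $e^{\nu q}$ observations are this close at the true parameter, where $\nu=\alpha-h(r)$. Lemma 1 leaves room for about $e^{(\alpha-\ell)q}$ of them. Estimation should therefore fail once $\nu>\max(0,\alpha-\ell)$, that is, once $\beta$ exceeds
$$\beta_*(\alpha)=\alpha-\ell+\frac\gamma2\,\rho\big(\min(\alpha,\ell)\big).\tag{5}$$
Interpolation should begin once $\beta$ exceeds
$$\beta_1(\alpha)=\alpha-\ell+\frac\gamma2\rho(\alpha)=h\big((1+\gamma)\rho(\alpha)\big).$$

For $\alpha>\alpha_0$ we have $0<\beta_1\le\beta_*<\alpha-\alpha_0$, and $\beta_1<\beta_*$ exactly when $\alpha>\ell$. The values $\beta=\beta_1,\ \beta_*,\ \alpha-\alpha_0$ correspond to $r=\rho(\alpha),\ \rho(\min(\alpha,\ell)),\ u_0$.

### 3.2 Consistency Results and Lower Bounds

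**THEOREM 1.** *Assume (C1)–(C3), $\alpha>\alpha_0$ and $\beta<\beta_*(\alpha)$. There are $c>0$ and a deterministic sequence $\lambda_2>0$ such that, with $\lambda_1=0$, whp a solution with error at most $n^{-c}$ exists.*

*If $\beta<\beta_1$, it can be chosen to interpolate no observation. Otherwise, for any $b>\nu$, it can be chosen to interpolate at most $e^{bq}$ observations, with $c$ and $\lambda_2$ depending on $b$.*

**THEOREM 2.** *Assume (C1), (C2), $\alpha>\alpha_0$ and $\beta_1(\alpha)<\beta<\alpha-\alpha_0$. For every $b\in(0,\nu)$ there is $\eta>0$ such that whp every solution with error at most $\eta$ interpolates more than $e^{bq}$ observations.*

**THEOREM 3.** *Assume (C1) and (C2).*

*(a) If $\alpha>\alpha_0$ and $\beta_*(\alpha)<\beta<\alpha-\alpha_0$, or if $\alpha<\alpha_0$, there is $\eta>0$ such that whp no solution has error at most $\eta$.*

*(b) If $\beta>0$ and $\beta\ge\alpha-\alpha_0$, then for every $c>0$, whp no solution has error at most $n^{-c}$.*

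The lower bounds hold simultaneously for all penalty levels. Suppose that $p=s$, the coefficients are bounded away from zero, and $\bar\Sigma$ is bounded. Then small error implies correct signs, so the lower bounds apply to all local minimizers.

Theorem 2 uses only that, for fixed $\Omega$, the loss is strictly decreasing in $W$. It therefore also holds for REG-ISE, for the $\gamma$-divergence [8], and for known covariance. Theorems 1 and 3 concern criterion (2).

### 3.3 Insights into the Threshold

For $\alpha\ge\ell$, the threshold is $n/s=e^{c_*q}$ with $c_*=\ell-\gamma\rho(\ell)/2$. Two simpler calculations give different exponents.

First, the fixed-dimensional sandwich formula [2] gives the squared error
$$\frac{sq}{n}\Big(1+\frac{\gamma^2}{1+2\gamma}\Big)^{q/2+1}$$
for the standardized coefficients. Second, the criterion is unbounded below when $\alpha-\beta<\ell$: fit $s$ observations exactly and scale $\Omega$ to infinity in (3).

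**Table 1: Three critical values of $q^{-1}\log(n/s)$.**

| $\gamma$ | Sandwich formula | Threshold $c_*$ | Unboundedness $\ell$ |
|---|---|---|---|
| 1 | 0.1438 | 0.2306 | 0.3466 |
| 0.5 | 0.0589 | 0.1160 | 0.2027 |
| 0.1 | 0.0041 | 0.0164 | 0.0477 |
| $\gamma\to0$ | $\sim\gamma^2/2$ | $\sim\gamma^{3/2}/\sqrt2$ | $\sim\gamma/2$ |

For example, take $\gamma=1$ and $n=2^q$. If $n/s=1.2^q$, the sandwich formula predicts an exponentially small error, yet no consistent solution exists. If $n/s=1.3^q$, the criterion has no global minimizer, yet under (C3) a consistent solution exists. Every consistent solution then interpolates exponentially many observations. Least squares on the relevant predictors is consistent in both cases.

For $\gamma=1$ we also have $1/\alpha_0\approx10.35$. Under (C1), a consistent solution can thus accommodate at most about $10.35\log n$ responses, even with one predictor.

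## 4. CONCLUDING REMARKS

Likelihood weighting limits the influence of distant observations, but with many responses it gives great influence to unusually central ones. Near the truth these must be interpolated, and estimating the covariance limits how many can be. The balance gives the curve (5).

We have not treated the curve itself, a vanishing $\gamma$, or $\log n/q\to\infty$. In the range of Theorem 3(b) not covered by part (a), we exclude polynomial rates but not slower consistency. Local minimizers that select irrelevant predictors also remain to be studied.

## APPENDIX

## A. PROOF OF LEMMA 1

Put $a=\gamma q/2$ and $t_i=d_i^2/q$. Along the ray $(B,t\Omega)$, the penalty is affine and nondecreasing in $t$. The loss is a positive multiple of
$$\psi(t)=t^a\Big(\kappa-\sum_iw_ie^{-a(t-1)t_i}\Big).$$
Hence $\psi'(1)\le0$ and $\psi''(1)\ge0$, which read
$$\sum_iw_i(1-t_i)\ge\kappa,\qquad \sum_iw_i\big[(1-t_i)^2-1/a\big]\le\kappa(1-1/a).$$
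The first inequality gives $W\ge\kappa$.

In the second, negative terms have $t_i>1-a^{-1/2}$. Their total weight is at most $(1+\gamma)^{q/2}e^{-a+\sqrt a}$, which tends to zero because $\log(1+\gamma)<\gamma$. For large $q$, the positive terms therefore sum to at most 1. Each interpolated observation contributes at least $e^{-4}w_0/2$. ∎

## B. AUXILIARY RESULTS

The positive constants $c,C$ may change from line to line. They do not depend on $q$ or on the small numbers $\eta,\delta$. From now on $x_i\in\mathbb R^s$, $B$ and $\bar B$ contain only the relevant coordinates or rows. Put
$$z_i=\bar\Sigma^{-1/2}\varepsilon_i,\qquad A=(\bar\Sigma^{1/2}\Omega\bar\Sigma^{1/2})^{1/2},\qquad D=(B-\bar B)\bar\Sigma^{-1/2}A,\qquad \theta=(A,D).$$
With $v_i=Az_i-D'x_i$ and $w(v)=w_0e^{-\gamma|v|^2/2}$, we have $d_i=|v_i|$ and $w_i=w(v_i)$. Also
$$\nabla_DW=\sum_ix_iF_i',\qquad F_i=\gamma w_iv_i.$$
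Up to constant factors, a small error $\eta$ is equivalent to membership in
$$\mathcal B_\eta=\{\theta:\|A-I\|_{\rm op}\le\eta,\ \|D\|\le\eta\}.$$

Let $X_J$ have rows $x_i'$, $i\in J$. For a fixed set $J$ and a matrix $U$ independent of $X_J$,
$$\Pr\big(\|X_JU\|^2>t\|U\|^2\big)\le2^{|J|/2}e^{-t/4}.\tag{6}$$
Indeed, the ratio of the two squared norms is a convex combination of $\chi^2_{|J|}$ variables, so Jensen's and Markov's inequalities apply.

Let $V$ be the column space of $\operatorname{sign}\bar B$, which has dimension at most $q$, and let $P$ project onto $V^\perp$. Put $k=\lfloor c_0s/q\rfloor$ for a small constant $c_0$, and $N_u=\{i:|z_i|^2\le uq\}$.

**LEMMA 2.** *The following hold whp.*

*(a) $cq\le|z_i|^2\le Cq$ and $|x_i|^2\le C(s+q)$ for all $i$.*

*(b) For $1\le|J|\le k$, all singular values of $X_J$ and $X_JP$ lie in $[\sqrt{s/2},\sqrt{2s}]$.*

*(c) For fixed $u\in(0,1)$, the set $N_u$ is empty if $h(u)>\alpha$, and has size $e^{(\alpha-h(u))q+o(q)}$ if $h(u)<\alpha$.*

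*Proof.* Parts (a) and (c) follow from chi-squared tail bounds, the estimate $\Pr(\chi^2_q\le uq)=e^{-h(u)q+o(q)}$, and Chebyshev's inequality for a binomial count.

For $m\le d$, the singular values of an $m\times d$ standard Gaussian matrix are within $\sqrt m+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [5]. If $k\ge1$ then $q\le c_0s$. Take $t=\sqrt s/10$ and a union bound over at most $(n+1)^k$ sets to get (b). ∎

We work on this event. If $k\ge1$, part (b) has two consequences. First,
$$|\{i:|D'x_i|>t\}|\le2s\|D\|^2/t^2\qquad\text{whenever } 2s\|D\|^2/t^2<k.\tag{7}$$
Second, for $a_j\ge0$ and a unit vector $\xi$, sorting the $a_j$ into decreasing blocks of size $k$ gives
$$\sum_ja_j(\xi'x_j)^2\le2s\max_ja_j+Cq\sum_ja_j.\tag{8}$$

The next lemma plays the role of the single-observation stability constraint in [13].

**LEMMA 3.** *At a solution, $P\nabla_DW=0$. Moreover, if $|J|<k$ and $i\notin J$, there is a unit vector $\xi$ with*
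$$\frac s2\,\gamma w_i|v_i|^2\le\sum_{j\notin J}w_j(\xi'x_j)^2.\tag{9}$$

*Proof.* For fixed $A$, the penalty is locally constant along directions $U$ with $PU=U$. So $W$ has a local maximum along these directions, which gives the first claim.

Let $\xi$ be the normalized component of $Px_i$ orthogonal to all $Px_j$, $j\in J$. Then $\xi'x_j=0$ on $J$, and $(\xi'x_i)^2\ge s/2$ by Lemma 2(b). We may assume $v_i\ne0$. The second-order condition in the direction $U=\xi v_i'/|v_i|$ is
$$\sum_jw_j(\xi'x_j)^2\big[1-\gamma(v_j'v_i)^2/|v_i|^2\big]\ge0,$$
and (9) follows. ∎

Next we truncate the large weights. Suppose $\max(r,0)<\tau<u_0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. Put
$$\phi(v)=w(v)\chi(|v|^2-\tau q),\qquad \omega=qw_0e^{-\gamma\tau q/2}.$$
The function $\phi$ and its first two derivatives are bounded in operator norm by
$$C(1+|v|^2)w(v)\mathbf 1\{|v|^2\ge\tau q-1\}\le C\omega,\qquad\text{where } s\omega\le e^{-cq}\text{ by (4)}.\tag{10}$$
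Define $\Phi_J(\theta)=-\sum_{i\notin J}\phi(v_i)$ and
$$M(\theta)=n\,\mathbb Ew(v_1)=(1+\gamma)^{q/2}\det(I+\gamma A^2+\gamma D'D)^{-1/2},\qquad \mu=M(A,0).$$
On $\mathcal B_\eta$, for small $\eta$, we have $|\log\mu|\le C\eta q$ and $\mu/2\le M\le\mu$.

**LEMMA 4.** *For sufficiently small $\eta$, whp and uniformly on $\mathcal B_\eta$, the function $\sum_i\phi(v_i)-M$ and its first two derivatives are at most $e^{-cq}$ in operator norm. Moreover, for all $|J|\le k$,*
$$\nabla_D^2\Phi_J\succeq c\mu I,\qquad \sum_i\phi(v_i)x_ix_i'\preceq2\mu I.\tag{11}$$

*Proof.* Fix $\theta$ and a direction $(H,U)$ of unit Frobenius norm. Let $Y_i$ be $\phi(v_i)$ or its first or second derivative in this direction, and let $Q_i=1+|Hz_i-U'x_i|^2$. We also allow $Y_i=\phi(v_i)(\xi'x_i)^2$ with $Q_i=1+(\xi'x_i)^2$ and $|\xi|=1$. In each case $|Y_i|$ is at most $Q_i$ times the envelope in (10).

Tilt the law of $(z_i,x_i)$ by a density proportional to $w(v_i)$. The tilted law is centered Gaussian with covariance at most $I$. Under it, $(\tilde{\mathbb E}Q_i^{2j})^{1/2}\le C^jj!$, and $v_i$ has covariance
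$$\big((A^2+D'D)^{-1}+\gamma I\big)^{-1},$$
which is within $C\eta$ of $u_0I$ in operator norm. Consequently
$$n\,\mathbb E|Y_i|^j\le CqM\,(C\omega)^{j-1}j!\qquad(j\ge2).$$
Bernstein's inequality [4] gives
$$\Pr\Big(\Big|\sum_i(Y_i-\mathbb EY_i)\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{C\omega(qM+t)}\Big).$$
For $t=e^{-cq}$, with $c$ and $\eta$ small, the right side is at most $2\exp(-se^{cq})$.

By Lemma 2(a), the sums are $e^{Cq}$-Lipschitz in $\theta$ and in the direction. So are their expectations. A net of logarithmic size $O(sq^3)$ therefore makes the deviation bound uniform.

Replacing $\phi$ by $w$ changes each expected sum by at most
$$CqM\,\tilde\Pr(|v_i|^2\le\tau q)^{1/2}.$$
Since $\tau<u_0$, this is exponentially small for small $\eta$. This proves the first claim. Decrease $\eta$ so that all these errors are $o(\mu)$. The second bound in (11) then follows from $n\,\mathbb E[w(v_i)x_ix_i']\preceq MI$.

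Let $\Gamma=(I+\gamma A^2+\gamma D'D)^{-1}$. In a unit direction $U$ of the variable $D$,
$$(\log M)'=O(\|D\|),\qquad(\log M)''=-\gamma\operatorname{tr}(\Gamma U'U)+O(\|D\|^2).$$
Thus $-\nabla_D^2M\succeq c\mu I$. Omitting the terms in $J$ changes the empirical Hessian by at most $C\omega\|X_J\|_{\rm op}^2\le Cs\omega=o(\mu)$. ∎

## C. PROOF OF THEOREM 1

Choose $\max(r,0)<\tau<u<\rho(\min(\alpha,\ell))$ and put $N=N_u$. If $r<\rho(\alpha)$, take $u<\rho(\alpha)$, so that $N$ is empty. Otherwise $r>0$, $\alpha>\ell$ and $h(u)>\ell$, and we take $u$ close enough to $r$ that $\alpha-h(u)<b$. In either case there is $\zeta>0$ such that whp
$$s\omega\le e^{-4\zeta q},\qquad w_0|N|\le e^{-4\zeta q},\qquad\text{and}\quad sw_0\ge e^{4\zeta q}\ \text{ if } N\ne\emptyset.\tag{12}$$
In particular $|N|\le se^{-8\zeta q}$, so $|N|\le k$. Call a quantity *negligible* if it is at most $e^{-cq}$.

Put $g=(\det A)^\gamma$. Where the signs are correct, the criterion is, up to scaling and an additive constant,
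$$g(\kappa-W)+\lambda\langle\operatorname{sign}\bar B,\,DA^{-1}\bar\Sigma^{1/2}\rangle.$$
Choose $\lambda_2$ so that $\lambda=e^{-\zeta q}/\sqrt s$. Let $\Psi$ be this function with $w(v_i)$ replaced by $\phi(v_i)$ for $i\notin N$. With $\theta_0=(I,0)$, we minimize $\Psi$ over the convex set
$$\mathcal C=\{\theta:\|\theta-\theta_0\|\le q^{-2},\ \gamma|v_i|^2\le\tfrac12\text{ for all } i\in N\}.$$
Define $\Psi^{(i)}$ and $\mathcal C^{(i)}\supseteq\mathcal C$ by replacing $v_i$ with 0. They do not involve $x_i$.

**Step 1: convexity and rate.** Write $\Psi=\Psi_1-gW_N$ with $W_N=\sum_{i\in N}w_i$, and let $\Psi_0=g(\kappa-M)$. On the ball $\|\theta-\theta_0\|\le q^{-2}$ we have $\frac12\le g\le2$, and the first two derivatives of $g$ are $O(\sqrt q)$ and $O(q)$.

On this ball, $\Psi_1-\Psi_0$ and its first two derivatives are negligible by Lemma 4. Indeed, the penalty contributes $e^{-\zeta q+o(q)}$. Omitting $N$ and one further index from $\sum_i\phi(v_i)$ changes that sum and its derivatives by $O(\omega(q|N|+s+q))$.

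The second-order Taylor polynomial of $\Psi_0$ at $\theta_0$, with $A=I+H$, is
$$\kappa-1+\kappa(1-\kappa)\|H\|^2+\frac{\gamma\kappa^2}2(\operatorname{tr}H)^2+\frac\kappa2\|D\|^2.$$
The third derivatives of $\Psi_0$ are $O(q^{3/2})$ on the ball. So the Hessians of $\Psi_0$ and $\Psi_1$ lie between $cI$ and $CqI$ there.

For a unit direction $(H,U)$, put $Z=w_0\sum_{i\in N}|Hz_i-U'x_i|^2$. On $\mathcal C$, the derivatives in this direction satisfy $W_N''\le-cZ$ and $|W_N'|\le C(w_0|N|Z)^{1/2}$. Hence
$$(-gW_N)''\ge cZ-C(qw_0|N|Z)^{1/2}-Cqw_0|N|\ge-Cqw_0|N|.$$
By (12), $\Psi$ is $c$-strongly convex on $\mathcal C$. The same argument applies to every $\Psi^{(i)}$ on $\mathcal C^{(i)}$.

The least-norm solution $D^\circ$ of the equations $D'x_i=z_i$, $i\in N$, has $\|D^\circ\|^2\le2q|N|/s$. Thus $(I,D^\circ)$ lies in $\mathcal C$ at negligible distance from $\theta_0$. The values of $\Psi$ and $\Psi^{(i)}$ differ negligibly from those of $\Psi_0$. Comparison with $(I,D^\circ)$ shows that their minimizers $\hat\theta$ and $\theta^{(i)}$ are at negligible distance from $\theta_0$.

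Choose $\theta^{(i)}$ measurably from the data other than $x_i$, with value $\theta_0$ if $\mathcal C^{(i)}$ is empty. By (6) and a union bound, whp $v_i(\theta^{(i)})-z_i$ is negligible for all $i$.

**Step 2: the truncation is inactive.** Let $i\notin N$. Then $\mathcal C^{(i)}=\mathcal C$, and $\Psi-\Psi^{(i)}$ has gradient at most $C\omega\sqrt{s+q}$. Strong convexity gives $\|\hat\theta-\theta^{(i)}\|\le C\omega\sqrt{s+q}$, so
$$|v_i(\hat\theta)-v_i(\theta^{(i)})|\le C\omega(s+q).$$
This is negligible and $|z_i|^2>uq$. Therefore $|v_i(\hat\theta)|^2>\tau q$.

**Step 3: the constraints are inactive.** Let $i\in N$. By Lemma 2(b), there is a unit vector $\xi$ orthogonal to $x_j$ for $j\in N\setminus\{i\}$, with $(\xi'x_i)^2\ge s/2$. Put
$$E=\xi\,v_i(\theta^{(i)})'/(\xi'x_i),\qquad\theta^*=\theta^{(i)}+(0,E).$$
Then $\|E\|^2\le Cq/s$, which is negligible. Also $v_i(\theta^*)=0$, and the other residuals in $N$ are unchanged. So $\theta^*\in\mathcal C$.

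The segment $\theta^{(i)}+t(0,E)$, $|t|\le1$, lies in $\mathcal C^{(i)}$. Along it, only the part $\Psi_1$ of $\Psi^{(i)}$ varies, and its derivative vanishes at $t=0$. Hence
$$\Psi(\theta^*)=\Psi^{(i)}(\theta^*)\le\Psi^{(i)}(\theta^{(i)})+Cq^2/s.$$
At $\hat\theta$ it follows that
$$g\,(w_0-w_i)=\Psi(\hat\theta)-\Psi^{(i)}(\hat\theta)\le\Psi(\theta^*)-\Psi^{(i)}(\theta^{(i)})\le Cq^2/s.$$
Thus $|v_i(\hat\theta)|^2\le Cq^2/(sw_0)$, which is negligible.

By (C3), $\hat\theta$ has the correct signs. Steps 2 and 3 show that it locally minimizes (2) over $\Omega$ and the relevant rows, and that it interpolates exactly the set $N$.

**Step 4: irrelevant predictors.** At $\hat\theta$, the bound (10), Lemma 4 and Step 3 give
$$\sum_i|F_i|^2\le C\omega+Cq^2w_0|N|/s\le Cq^2e^{-4\zeta q}/s.$$
The irrelevant predictors are independent of everything used so far. Conditionally, the derivative of the scaled loss in each irrelevant coefficient is centered Gaussian with variance at most $e^{-4\zeta q+o(q)}/s$. By (C3), whp all these derivatives are smaller than $\lambda$ in magnitude.

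By continuity, setting the irrelevant rows to zero cannot increase the criterion near our point. It is therefore a local minimizer in the full parameter space. Its error is negligible, hence at most $n^{-c}$ for some $c>0$. ∎

## D. PROOF OF THEOREM 2

Here $\rho(\alpha)<r<u_0$ and $\beta-\nu=h((1+\gamma)r)>0$. Choose
$$\rho(\alpha)<u_-<r<\tau<u_+<u_0$$
with $u_\pm$ so close to $r$ that $\nu_\pm=\alpha-h(u_\pm)$ satisfy $b<\nu_-$ and $2\nu_+<\beta+\nu_-$. Put $S=N_{u_-}$ and $N=N_{u_+}$. By Lemma 2(c), the ratios
$$e^{bq}/|S|,\qquad|N|/s,\qquad|N|^2/(s|S|)\tag{13}$$
are exponentially small. Fix $\delta>0$ with $\sqrt{u_-}+3\delta<\sqrt r$ and $\sqrt\tau+2\delta<\sqrt{u_+}$. We take $\eta\le\delta$ sufficiently small.

Suppose that a solution in $\mathcal B_\eta$ has an interpolated set $K$ with $|K|\le e^{bq}$. Define
$$R=\{i\notin K:|D'x_i|>\delta\sqrt q\},\qquad m=|R|,\qquad J=K\cup N\cup R.$$
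By (7), $m\le k/2$, and so $|J|\le k$. For $i\notin J$ we have $|v_i|^2>\tau q$, so $\phi=w$ near $v_i$.

**Step 1: many observations are displaced.** Let $i$ have the largest weight outside $K$. Apply (9) with the set $K$. Bound the terms outside $J$ by (11) and the rest by Lemma 2(b):
$$\frac s2\gamma w_i|v_i|^2\le2\mu+2sw_i.$$
Since $\gamma|v_i|^2>8$, this gives $\gamma w_i|v_i|^2\le8\mu/s$. The function $te^{-t/2}$ decreases for $t>2$, so the same bound holds for all $j\notin K$. Hence
$$w_j\le\mu/s,\qquad|F_j|\le C\mu/s\qquad(j\notin K).\tag{14}$$
By (4), $|v_j|^2\ge(r-C\eta-o(1))q$ outside $K$. The choice of $\delta$ then forces $S\setminus K\subseteq R$. Thus $m\ge|S|/2$.

**Step 2: decomposition of the solution.** Let $T_J(A,G)$ be a measurably chosen minimizer of $\Phi_J(A,U)-\langle G,U\rangle$ over $\|U\|\le\eta$. Given $J,A,G$, it depends only on the observations outside $J$. By (11) the minimizer is unique, and strong convexity together with Lemma 2(a) gives
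$$\|T_J(A,G)-T_J(\tilde A,\tilde G)\|\le C\mu^{-1}\|G-\tilde G\|+e^{Cq}\|A-\tilde A\|\tag{15}$$
whenever $\|\tilde A-I\|_{\rm op}\le\eta$.

By Lemma 3, $\Lambda=\nabla_DW$ has its columns in $V$. Define
$$G_0=\sum_{i\in K}x_iF_i'-\Lambda,\qquad G_1=\sum_{i\in N\setminus(K\cup R)}x_iF_i',\qquad G_2=\sum_{i\in R}x_iF_i'.$$
Then $\nabla_D\Phi_J=G_0+G_1+G_2$ at the solution, so $D=T_J(A,G_0+G_1+G_2)$. Put $D_0=T_J(A,G_0)$ and $D_1=T_J(A,G_0+G_1)$. By (14), (15) and Lemma 2(b),
$$\|D_0\|\le\eta,\qquad\|D_1-D_0\|^2\le C|N|/s,\qquad\|D-D_1\|^2\le Cm/s.\tag{16}$$

**Step 3: counting.** The quantities $A$, $\Lambda$ and $F_i$ have norm at most $e^{Cq}$. Each of $A$ and $\Lambda$ lies in a fixed space of dimension at most $q^2$. Round these quantities to deterministic nets of their ranges, keeping $\|\tilde A-I\|_{\rm op}\le\eta$.

By (15), nets of logarithmic size $O(q)$ per coordinate make the resulting $\tilde D_0,\tilde D_1$ lie within $1/n$ of $D_0,D_1$. So (16) also holds for $\tilde D_0,\tilde D_1$.

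Given the data, $\tilde D_0$ is determined by the label
$$\big(K,\ R,\ \tilde A,\ \tilde\Lambda,\ (\tilde F_i)_{i\in K}\big).$$
For each $m\ge|S|/2$, the logarithm of the number of such labels is at most $C(qm+q^3+q^2e^{bq})\le Cqm$. To determine $\tilde D_1$, we add $(\tilde F_i)_{i\in N\setminus(K\cup R)}$. This increases the logarithm by at most $Cq^2|N|$.

For a *fixed* label, $\tilde D_0$ and $\tilde D_1$ are functions of the $z_i$ and of the $x_i$ with $i\notin R$. They are therefore independent of $X_R$. Condition on the $z_i$, apply (6), and sum over all labels and all $m\ge|S|/2$. Whp, every label satisfies
$$\|X_R\tilde D_0\|^2\le Cqm\|\tilde D_0\|^2,\qquad\|X_R(\tilde D_1-\tilde D_0)\|^2\le C(qm+q^2|N|)\|\tilde D_1-\tilde D_0\|^2.$$

Use the label of our solution, and bound $X_R(D-\tilde D_1)$ by Lemma 2(b). With (16) and the definition of $R$, we obtain
$$\delta^2qm\le\|X_RD\|^2\le C\Big(\eta^2qm+(qm+q^2|N|)\frac{|N|}s+m\Big).$$
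By (13), the right side is at most $(C\eta^2+o(1))qm$. This is a contradiction for small $\eta$. ∎

## E. PROOF OF THEOREM 3

**Part (a), $\alpha>\alpha_0$.** The assumptions give $\rho(\alpha)<r<u_0$ and $h(r)<\ell$. Choose $b$ with $\max(0,\alpha-\ell)<b<\nu$. By Theorem 2, a solution with small error interpolates more than $e^{bq}$ observations. Lemma 1 allows at most $e^{(\alpha-\ell)q+o(q)}$.

**Part (a), $\alpha<\alpha_0$.** Fix $u\in(u_0,\rho(\alpha))$. Whp $N_u$ is empty. Moreover,
$$\mathbb E\sum_iw(z_i)\mathbf 1\{|z_i|^2>uq\}=\Pr(u_0\chi_q^2>uq)$$
is exponentially small. Hence whp $\sum_iw(z_i)\le e^{-cq}$.

Consider a solution in $\mathcal B_\eta$, with $\eta\le\delta$, and let $R=\{i:|D'x_i|>\delta\sqrt q\}$. Outside $R$ we have $w_i\le e^{C\delta q}w(z_i)$. For small $\delta$, therefore, $\sum_{i\notin R}w_i=o(1)$.

If $k=0$, then $|x_i|^2\le Cq$ for all $i$, so $R$ is empty for small $\eta$.

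If $k\ge1$, note that $w_0\to\infty$, so by Lemma 1 no observation is interpolated. Apply (9) with $J=\emptyset$ at the largest weight $w_i$, and then (8). This gives $4sw_i\le2sw_i+CqW$. With (7), we get $\sum_{j\in R}w_j\le C\eta^2W/\delta^2\le W/2$ for small $\eta$.

In both cases $W=o(1)$, contradicting Lemma 1.

**Part (b).** It suffices to exclude solutions in $\mathcal B_{e^{-\sigma q}}$ for each fixed $\sigma\in(0,\beta)$. For such a solution, let $R=\{i:|D'x_i|>1\}$. By (7), $|R|\le2se^{-2\sigma q}<k$. Outside $R$ we have $|v_j-z_j|\le2$, so $|v_j|^2\ge cq$ and $w_j=e^{o(q)}w(z_j)$ uniformly.

Let $i$ have the largest weight outside $R$. Applying (9) with $J=R$, and then (8), gives
$$s\le C\sum_{j\notin R}w_j/w_i.\tag{17}$$
Put $u=\rho(\alpha-\beta+\sigma)$. Then $|N_u|=e^{(\beta-\sigma)q+o(q)}>|R|$, so $w_i\ge w_0e^{-\gamma uq/2-o(q)}$.

For $0\le t\le\gamma$ and $j\notin R$, we have $w_j/w_i\le(w_j/w_i)^{t/\gamma}$. By Markov's inequality, whp the sum in (17) is at most
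$$e^{o(q)}\sum_{j=1}^ne^{-t(|z_j|^2-uq)/2}\le\exp\Big\{q\Big(\alpha+\frac{tu}2-\frac12\log(1+t)\Big)+o(q)\Big\}.$$

If $u\ge u_0$, take $t=1/u-1$. The coefficient of $q$ is then $\beta-\sigma$. If $u<u_0$, take $t=\gamma$. The coefficient is then $\beta-\gamma(r-u)/2$, and $r\ge u_0>u$. In both cases it is less than $\beta$, contradicting (17). ∎
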